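# The Strength of the Weak Tree-Growth Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak tree-growth hypothesis asks that every sample admit a branch reducing an index function by a fraction $\gamma$. It is known to give trees with $s$ leaves and training error at most $s^{-\gamma}$. We ask how small an error it really guarantees. For the Gini index and the entropy the answer is $(1-\gamma)^{s+o(s)}$, although greedy growth can be held to $s^{-O(\gamma)}$. For these indices we also find the exact error exponent under any trade-off between gain and a bounded number of branches. It charges $\log(k-1)$ for a $k$-way branch. Finally, we show that with binary branches every symmetric concave index gives either an exponential or a polynomial rate, and we compute the polynomial exponent to first order in $\gamma$ when the index is smooth.

## 1 Introduction

Decision tree learners such as CART [1] and C4.5 [12] judge a test by how much it lowers an index of impurity. CART uses the Gini index and C4.5 the entropy. Kearns and Mansour [8] explained the success of such methods by showing that they perform boosting. Their best bound uses a third index, $2\sqrt{q(1-q)}$.

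Mansour and McAllester [9] isolated the assumption behind this bound and stated it for an arbitrary index, with the Gini index and the entropy in mind. Under their weak tree-growth hypothesis, greedy growth reaches error $s^{-\gamma}$ with $s$ leaves. They extended the bound to $k$-way branches whose gain is roughly proportional to $\log k$. Hatano [5] simplified the argument and removed the need to know $\gamma$, and Takimoto and Maruoka [14] studied a similar hypothesis for multiclass problems. As far as we know, all previous bounds for trees under this hypothesis are polynomial in $s$. Faster decay has been obtained by merging nodes to form branching programs [10].

The hypothesis is interpreted in [9] as a game in which an adversary invents new options at every move. An actual class of branching functions has less freedom. It is fixed in advance and must satisfy the hypothesis on all samples at once, including samples that greedy growth never produces. We ask what the best tree can achieve against such a class.

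The answer depends on the index, which plays no role in the game. For the Gini index and the entropy we show that the hypothesis forces the existence of pure branches. A $k$-way branch then leaves only $k-1$ children that need further work, and a binary branch leaves only one. In the binary case the size needed for error $\epsilon$ falls from $(1/\epsilon)^{1/\gamma}$ to $O(\gamma^{-1}\log(1/\epsilon))$. We prove matching lower bounds for binary and multi-way branching, and then treat general indices.

Several ingredients come from earlier work. Class weights affect the Gini index and the entropy but not the square-root index [3], and Zimmermann [15] showed that they push splits toward purity in one class. Once pure branches are available, our binary construction is a decision list [13] built by greedy covering. Hatano and Warmuth [6] compare covering with boosting when one-sided hypotheses are assumed to exist, whereas here their existence is a conclusion. Our lower bounds use noisy copies of the label, a standard hard case for boosting [4, 8], together with Chernoff's change of measure [2].

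## 2 Preliminaries

Let $f:\mathcal X\to\{0,1\}$ be a target function. A *sample* is a finite multiset of instances labeled by $f$. Let $\mathcal H$ be a class of branching functions on $\mathcal X$, where $h$ has $k_h$ possible values and $2\le k_h\le K$. An $\mathcal H$-tree has a function $h\in\mathcal H$ and $k_h$ children at each internal node. Its number of leaves is $|T|$. Given a training sample $S$, let $x_\ell$ and $y_\ell$ be the numbers of positive and negative examples reaching node $\ell$, divided by $|S|$. These examples form the sample $S_\ell$. The training error is $\hat\epsilon(T)=\sum_\ell\min(x_\ell,y_\ell)$, summed over leaves.

An *index* is a continuous concave function $I$ on $[0,1]$ with $I(q)=I(1-q)$, $I(0)=0$ and $I(1/2)=1$. Put
$$\Psi(x,y)=(x+y)\,I\!\left(\frac{x}{x+y}\right),\qquad \Psi(0,0)=0.$$
This function is symmetric, concave and homogeneous of degree one. Being nonnegative, it is also nondecreasing in each argument. For the Gini index $4q(1-q)$ and the binary entropy we have, respectively,
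$$\Psi(x,y)\sim 4x\quad\text{and}\quad \Psi(x,y)\sim x\log_2(y/x)\qquad\text{as }x/y\to0.\tag{1}$$

A $k$-way *split* is a pair $C=(a,b)$ of probability vectors of length $k$. On a sample $W$ containing both labels, $h$ induces the split in which $a$ and $b$ are the distributions of $h$ on the positive and negative examples. For $0<q<1$ the *gain* of $C$ is
$$G_q(C)=1-\frac1{I(q)}\sum_i\Psi(qa_i,(1-q)b_i).$$
It is continuous in $(q,C)$ and convex in $C$. If $q_W$ is the positive fraction of $W$, then the index reduction achieved by $h$ is $\Delta(W,h)=G_{q_W}(C)I(q_W)$.

Let $\mu=\sum_i\min(a_i,b_i)$. Monotonicity of $\Psi$ and the Cauchy–Schwarz inequality give, respectively,
$$G_q(C)\le1-\mu\quad\text{and}\quad\Big(\sum_i\sqrt{a_ib_i}\Big)^2\le\mu(2-\mu).\tag{2}$$
Branch $i$ has mass $p_i=qa_i+(1-q)b_i$ and, if $p_i>0$, positive fraction $q_i=qa_i/p_i$. We have $I(q)G_q(C)=I(q)-\sum_ip_iI(q_i)$, where $\sum_ip_iq_i=q$ and
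$$\sum_ip_i(q_i-q)^2=q^2(1-q)^2\sum_i\frac{(a_i-b_i)^2}{p_i}.\tag{3}$$

Two binary splits will recur. The split $P_c$ has $a=(c,1-c)$ and $b=(0,1)$, and its *mirror* exchanges $a$ and $b$. The split $Q_\delta$ has $a=(\frac12+\delta,\frac12-\delta)$ and $b=(\frac12-\delta,\frac12+\delta)$. For $Q_\delta$ the quantity (3) is at least $16\delta^2q^2(1-q)^2$. We write $L(q)=\ln(q/(1-q))$ and $\mathrm{KL}(u\|a)=\sum_iu_i\ln(u_i/a_i)$.

## 3 The Weak Tree-Growth Hypothesis and Reweighting

**Definition 1** *Let $\gamma_2,\dots,\gamma_K\in(0,1)$. The weak tree-growth hypothesis holds if for every sample $W$ containing both labels some $h\in\mathcal H$ has $\Delta(W,h)\ge\gamma_{k_h}I(q_W)$.*

When $K=2$ we write $\gamma$ for $\gamma_2$, and this is the hypothesis of [9]. The gain demanded of a $k$-way branch in [9] is $\gamma_k=1-e(k)$, where $e(k)=\prod_{i=1}^{k-1}(1-\gamma/i)$.

**Definition 2** *Given $I$ and $\gamma_2,\dots,\gamma_K$, let*
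$$\epsilon^*(s)=\sup\ \min_{|T|\le s}\hat\epsilon(T),$$
*where the supremum is over all $(\mathcal X,f,\mathcal H)$ satisfying the hypothesis and all training samples.*

For $K=2$ the bound of [8, 9] says that $\epsilon^*(s)\le s^{-\gamma}$. Its proof applies the hypothesis only to the samples $S_\ell$. We will apply it to reweighted copies of them as well. Our upper bounds therefore do not follow from conditions imposed only on the cells of a tree, such as the one studied in [11].

**Lemma 3.1** *Assume the hypothesis. For every sample $W$ containing both labels and every $q\in(0,1)$, some $h$ induces on $W$ a split with $G_q\ge\gamma_{k_h}$.*

**Proof:** Repeating every positive example $i$ times and every negative example $j$ times changes no induced split. This can make the positive fraction any rational number in $(0,1)$, which proves the claim for rational $q$. Only finitely many splits are induced on $W$, so continuity gives the general case. $\square$

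## 4 Statement of the Main Theorems

Let $\pi(W,h)$ be the fraction of the positive examples of $W$ that $h$ sends to branches containing no negative example. Name the labels so that at most half of $S$ is positive. Give node $\ell$ the weight $w_\ell=x_\ell$ if $y_\ell>0$, and weight zero otherwise. The *covering procedure* is as follows.

$T\leftarrow$ a single leaf
**WHILE** ($|T|+K-1\le s$ and some leaf has positive weight) **DO**
$\qquad\ell\leftarrow\operatorname{argmax}_\ell\ w_\ell$
$\qquad h\leftarrow\operatorname{argmax}_{h\in\mathcal H}\ \pi(S_\ell,h)/\gamma_{k_h}$
$\qquad$branch on $h$ at $\ell$
**END-WHILE**

**Theorem 4.1** *Let $I$ be the Gini index or the entropy, and fix $K$ and $\gamma_2,\dots,\gamma_K$.*

*(a) If $K=2$, then $\epsilon^*(s)\le\frac12(1-\gamma)^{s-1}$ and $\epsilon^*(s)=(1-\gamma)^{s+o(s)}$.*

*(b) If $K\ge3$, then $\epsilon^*(s)=s^{-E+o(1)}$, where*
$$E=\min_{3\le k\le K}\frac{\ln(1/(1-\gamma_k))}{\ln(k-1)}.$$

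*The covering procedure attains both upper bounds.*

For the curve $\gamma_k=1-e(k)$ we have $E>\gamma$, and $E\to\gamma$ as $K\to\infty$. Thus the exponent of [9] is the limit for large branching factors. The theorem also shows that no guaranteed three-way gain, however close to 1, is asymptotically worth as much as a guaranteed binary gain, however small.

Ordinary greedy growth can miss the exponential rate entirely.

**Theorem 4.2** *Let $I$ be the Gini index or the entropy and let $K=2$. There are absolute constants $c_0,c_1>0$ such that, for all sufficiently small $\gamma$ and all $s$, some class satisfying the hypothesis and some sample have the following property. Every tree with at most $s$ leaves that maximizes $\Delta$ at each internal node has error at least $c_0s^{-c_1\gamma}$.*

Lemma 3.1 uses repeated examples and arbitrarily extreme class proportions. Polylogarithmic size can be obtained without either.

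**Theorem 4.3** *Let $I$ be the Gini index or the entropy, let $K=2$, and let $\epsilon=1/r$ for an integer $r\ge r_0(\gamma)$. Suppose that $\mathcal H$ has $N$ distinct restrictions to $S$ and that $|S|\ge\epsilon^{-3}\ln(8N)$. Assume the hypothesis only for subsets of $S$ with positive fraction exactly $\epsilon$. Then some tree with at most $(\ln(1/\epsilon))^{9/\gamma}$ leaves has error at most $2\epsilon$.*

We now turn to general indices. Call $I$ *flat* if
$$\sup_{x,y>0}\frac{\Psi(x,y/2)}{\Psi(x,y)}=1.$$
By (1), the Gini index and the entropy are flat. For a binary split put $z_i=\sqrt{a_ib_i}$. If $z_1z_2>0$, let $\beta(C)$ be the unique $\beta\ge0$ with
$$z_1^{1/(1+\beta)}+z_2^{1/(1+\beta)}=1.$$
Otherwise let $\beta(C)=\infty$. Define
$$\beta^*=\sup_{0<q<1}\ \inf\{\beta(C):G_q(C)\ge\gamma\}.$$

**Theorem 4.4** *Let $K=2$. If $I$ is flat, then $\epsilon^*(s)\le\frac12(1-\gamma)^{s-1}$ for every $\gamma$. Otherwise, for every $\gamma$ we have $0<\beta^*<\infty$ and $\frac14s^{-2\beta^*}\le\epsilon^*(s)=O(s^{-\beta^*})$.*

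We do not close this factor of two in the exponent for fixed $\gamma$, but we do close it as $\gamma\to0$. Let $E^-(\gamma)$ and $E^+(\gamma)$ be the lower and upper limits of $\ln(1/\epsilon^*(s))/\ln s$ as $s\to\infty$.

**Theorem 4.5** *Let $K=2$ and let $I$ be twice continuously differentiable on $(0,1)$. Put*
$$\kappa(q)=-\frac{4q^2(1-q)^2I''(q)}{I(q)},\qquad\kappa=\inf_q\kappa(q).$$
*Then $E^-(\gamma)/\gamma$ and $E^+(\gamma)/\gamma$ both tend to $1/(\kappa\ln2)$ as $\gamma\to0$, where $1/0=\infty$. Moreover $\kappa\le1$, with equality exactly when $I(q)=2\sqrt{q(1-q)}$.*

For example, $I(q)=(4q(1-q))^\alpha$ has $\kappa=4\alpha(1-\alpha)$ for $\frac12\le\alpha\le1$. To first order, the hypothesis guarantees strictly more for every other smooth index than it does for the index of Kearns and Mansour.

## 5 Proof of Theorem 4.1

We begin with the upper bounds, which hold for every flat index.

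**Lemma 5.1** *If $I$ is flat and the hypothesis holds, then for every sample $W$ containing both labels some $h$ has $\pi(W,h)\ge\gamma_{k_h}$.*

**Proof:** Let $m=|W|$. If $\Psi(x,y/2)\ge(1-\xi)\Psi(x,y)$, then concavity in the second argument gives $\Psi(x,my)\le(1+2\xi m)\Psi(x,y)$. By flatness and homogeneity, for every $\eta>0$ there is therefore a $q$ with
$$\Psi(q,(1-q)/m)\ge(1-\eta)I(q).$$
Take the function $h$ given by Lemma 3.1 for this $q$. A branch containing a negative example has $b_i\ge1/m\ge a_i/m$, and so
$$\Psi(qa_i,(1-q)b_i)\ge a_i(1-\eta)I(q).$$
Summing over these branches gives $(1-\pi(W,h))(1-\eta)\le1-\gamma_{k_h}$. The pair $(\pi(W,h),k_h)$ takes finitely many values, so we can let $\eta\to0$. $\square$

The next lemma rests on a Kraft-type inequality.

**Lemma 5.2** *Let $0<\beta<\infty$, $0<\rho<1$ and $\theta=1/(1+\beta)$. Start from a root of weight at most 1 and repeatedly expand a heaviest leaf. Suppose that the ratios $z_i$ of child weight to parent weight always satisfy $\sum_iz_i\le1-\rho$ and $\sum_iz_i^\theta\le1$. Then after $t$ expansions the total leaf weight $\Phi_t$ is at most $(1+\rho t/\beta)^{-\beta}$.*

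**Proof:** The leaves always satisfy $\sum_\ell w_\ell^\theta\le1$. Hence $\Phi_t\le(\max_\ell w_\ell)^{1-\theta}$, and the heaviest leaf has weight at least $\Phi_t^{1+1/\beta}$. It follows that $\Phi_{t+1}\le\Phi_t(1-\rho\Phi_t^{1/\beta})$. Since $(1-v)^{-1/\beta}\ge1+v/\beta$, we get $\Phi_{t+1}^{-1/\beta}\ge\Phi_t^{-1/\beta}+\rho/\beta$ as long as the total weight is positive. $\square$

In the covering procedure the error is at most the total leaf weight. By Lemma 5.1, a $k$-way expansion has $\sum_iz_i\le1-\gamma_k$ and at most $k-1$ nonzero ratios. If $K=2$, at most one leaf has positive weight at any time, and the upper bound in (a) follows. If $K\ge3$, put $\theta=1/(1+E)$. Concavity gives
$$\sum_iz_i^\theta\le(k-1)^{1-\theta}(1-\gamma_k)^\theta=\big((k-1)^E(1-\gamma_k)\big)^\theta\le1.$$
Unless the error reaches zero, the procedure makes at least $s/(K-1)-1$ expansions. Lemma 5.2 with $\rho=\min_k\gamma_k$ now gives error $O(s^{-E})$.

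For the lower bounds we need classes that satisfy the hypothesis on every sample. Call a set $\mathcal C$ of splits with at most $K$ branches *sufficient* if, for each $q$, it contains a $k$-way split with $G_q\ge\gamma_k$ for some $k$. A *$\mathcal C$-tree* has a member of $\mathcal C$ at each internal node. Let $A_\ell$ and $B_\ell$ be the products of the entries $a_i$ and $b_i$ along the path to leaf $\ell$. The *error* of the tree is $\frac12\sum_\ell\min(A_\ell,B_\ell)$.

**Lemma 5.3** *If $\mathcal C$ is sufficient, then $\epsilon^*(s)$ is at least the infimum of the errors of $\mathcal C$-trees with at most $s$ leaves.*

**Proof:** Fix $n>2s$. Let $\mathcal C_n$ be the finite set of splits whose entries are multiples of $1/n$ and which lie entrywise within $1/n$ of a member of $\mathcal C$. Every member of $\mathcal C$ is an average of members of $\mathcal C_n$. Indeed, a probability vector can be rounded without bias by cutting a circle into arcs of the given lengths and counting the points of a randomly rotated regular $n$-gon in each arc. By convexity of the gain, $\mathcal C_n$ is sufficient.

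An instance consists of a label, which is its value under $f$, and one string of length $n$ for each $(a,b)\in\mathcal C_n$. In that string symbol $i$ occurs exactly $na_i$ times if the label is 1, and exactly $nb_i$ times if it is 0. Let $\mathcal H$ consist of the coordinates of the strings. On any sample containing both labels, the $n$ splits induced by the coordinates of a string average to its pair $(a,b)$. By convexity one of them has at least the gain of $(a,b)$. So the hypothesis holds.

Let $S$ give mass $1/2$ to each label and be uniform on the instances with that label. We may assume that a tree never reads a coordinate twice on a path, since a repeated test can be removed. Given the label and the values of fewer than $s$ coordinates, an unread coordinate has distribution within $O(s/n)$ of the corresponding vector $a$ or $b$. Hence, for any $\mathcal H$-tree with at most $s$ leaves, each $(x_\ell,y_\ell)$ is within $O(s^2/n)$ of $(A_\ell/2,B_\ell/2)$ in a $\mathcal C$-tree of the same shape. The two errors differ by $O(s^3/n)$. Let $n\to\infty$. $\square$

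We can now finish (a). Fix $c\in(\gamma,1)$. By (1), $G_q(P_c)\to c$ as $q\to0$, and the mirror behaves in the same way as $q\to1$. On the remaining compact range of $q$, the gain of $Q_\delta$ tends uniformly to 1 as $\delta\to\frac12$. So these three splits form a sufficient set for some $\delta<\frac12$.

In a tree built from them, walk down from the root, taking the second branch at $P_c$ or its mirror and the branch with fewer leaves at $Q_\delta$. There are at most $s-1$ steps of the first kind and $\log_2s$ of the second. The leaf reached shows that
$$\epsilon^*(s)\ge\tfrac12(1-c)^{s-1}(\tfrac12-\delta)^{\log_2s}.$$
Since $c>\gamma$ was arbitrary, (a) is proved.

Part (b) needs two more lemmas. Call a probability vector $u$ a *$D$-center* of $(a,b)$ if $\mathrm{KL}(u\|a)\le D$ and $\mathrm{KL}(u\|b)\le D$.

**Lemma 5.4** *Suppose that $\mathcal C$ is finite and that each member has a $D$-center with entropy at least $H>0$, in nats. Then every $\mathcal C$-tree with at most $s$ leaves has error at least $s^{-D/H-o(1)}$.*

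**Proof:** Walk down from the root, choosing each branch according to the center of the current split. Let $U_\ell$ be the probability of ending at leaf $\ell$ and let $\tau$ be the number of steps. The chain rule for entropy gives $H\,\mathbb E\tau\le\ln s$.

The variable $X=\ln(U_\ell/A_\ell)$ is a sum of $\tau$ increments $\ln(u_i/a_i)$. They have conditional means at most $D$ and absolute values at most a constant $V$ depending only on $\mathcal C$ and its centers. Thus $X\le D\tau+M$, where $M$ is the final value of a martingale and $\mathbb EM^2\le V^2\mathbb E\tau$. The same holds for $Y=\ln(U_\ell/B_\ell)$. Therefore
$$\mathbb E\max(X,Y)\le D\,\mathbb E\tau+2V\sqrt{\mathbb E\tau}\le(D/H+o(1))\ln s.$$
By Jensen's inequality,
$$\sum_\ell\min(A_\ell,B_\ell)\ge\mathbb Ee^{-\max(X,Y)}\ge e^{-\mathbb E\max(X,Y)}.\qquad\square$$

**Lemma 5.5** *Let $I$ be the Gini index or the entropy. For every $q\in(0,1)$ and $D>0$, some binary split has a $D$-center and gain $G_q\ge1-e^{-D}$.*

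**Proof:** Let $\psi(t)=\ln\Psi(e^t,1)$. At $t=L(q)$ its derivative is $1-q$ for the Gini index. For the entropy it is $\phi(1-q)/(\phi(q)+\phi(1-q))$, where $\phi(q)=-\ln(1-q)/q$ is increasing. In both cases $\psi$ is concave and $\lambda=\psi'(L(q))$ lies in $(0,1)$. Bounding $\psi$ by its tangent at $L(q)$ gives
$$\Psi(qa_i,(1-q)b_i)\le I(q)\,a_i^\lambda b_i^{1-\lambda}.$$
It is therefore enough to find a split with a $D$-center and $\sum_ia_i^\lambda b_i^{1-\lambda}=e^{-D}$.

For $u=(v,1-v)$ with $0<v<1$, there is a unique split with $b_1<v<a_1$ and $\mathrm{KL}(u\|a)=\mathrm{KL}(u\|b)=D$. It depends continuously on $v$. Put
$$\lambda(v)=\frac{L(v)-L(b_1)}{L(a_1)-L(b_1)}.$$
As $v\to0$ we have $a_1\to1-e^{-D}$, while $\ln(1/b_1)\ge D/v$. Hence $\lambda(v)\to1$. By symmetry $\lambda(1-v)=1-\lambda(v)$, so $\lambda(v)=\lambda$ for some $v$. For this $v$, the vector $u$ is proportional to $(a_i^\lambda b_i^{1-\lambda})_i$. Consequently
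$$-\ln\sum_ia_i^\lambda b_i^{1-\lambda}=\lambda\,\mathrm{KL}(u\|a)+(1-\lambda)\,\mathrm{KL}(u\|b)=D.\qquad\square$$

To finish (b), let $k$ attain the minimum defining $E$, and fix $D>\ln(1/(1-\gamma_k))$. For $c=1-e^{-D}$, the split $P_c$ and its mirror have the $D$-center $(0,1)$. Their gains exceed $\gamma_k$ for $q$ near 0 and near 1, respectively. Lemma 5.5 and compactness handle the remaining $q$. We obtain finitely many binary splits with $D$-centers such that, for every $q$, one of them has gain exceeding $\gamma_k$.

Consider one of these splits, with center $u$. Put $j_1=\max(1,\lceil(k-1)u_1\rceil)$ and $j_2=k-j_1$. Both are positive, and $j_i\ge(k-1)u_i$. Divide entry $i$ of each of $a$, $b$ and $u$ into $j_i$ equal parts. This gives a $k$-way split with the same gains and divergences. Every entry of its center is at most $1/(k-1)$, so the center has entropy at least $\ln(k-1)$.

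These $k$-way splits form a sufficient set. Lemmas 5.3 and 5.4 give $\epsilon^*(s)\ge s^{-D/\ln(k-1)-o(1)}$. Letting $D$ decrease to $\ln(1/(1-\gamma_k))$ completes the proof. $\square$

## 6 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2:** Let $\mathcal C$ consist of $P_{2\gamma}$, its mirror, and $Q_\delta$ with $\delta=2\sqrt\gamma$. By concavity,
$$\Psi((1-2\gamma)x,y)+\Psi(x,(1-2\gamma)y)\le2(1-\gamma)\Psi(x,y),$$
so the first two splits already form a sufficient set. By (2) their gains are at most $2\gamma$. Both indices have $I''\le-4$, so for $|L(q)|\le1$ equation (3) gives
$$G_q(Q_\delta)\ge32\delta^2q^2(1-q)^2\ge\delta^2=4\gamma.$$

A branch of $Q_\delta$ changes $L(q)$ by $\pm\sigma$, where $\sigma=L(\frac12+\delta)$. Let $\nu=\lfloor1/\sigma\rfloor$, which is $\Theta(\gamma^{-1/2})$ and is at least 2 for small $\gamma$. Call a sequence of signs *central* if all its partial sums lie in $(-\nu,\nu)$. The function $\cos(\pi j/(2\nu))$ is an eigenvector of the adjacency matrix of the path on these integers, with eigenvalue $\omega=2\cos(\pi/(2\nu))\ge\sqrt2$. It equals 1 at $j=0$ and is at most 1 elsewhere. So there are at least $\omega^d$ central sequences of length $d$. Let $d$ be least with $\omega^d\ge2s$, so that $d\le2\log_2(2s)+1$.

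Take the class and sample of Lemma 5.3. A coordinate that has already been read has gain zero. For large $n$, the gap between $2\gamma$ and $4\gamma$ therefore forces greedy growth to choose an approximation to $Q_\delta$ along every central sequence up to depth $d$. The node at the end of such a sequence has, in the limit of large $n$, $\min(x_\ell,y_\ell)\ge\frac12e^{-1/2}(\frac14-\delta^2)^{d/2}$. For large $n$ this minimum is thus at least $\frac14(\frac14-\delta^2)^{d/2}$.

Extend the given tree $T$ greedily until it contains all these nodes. Fewer than $s$ of them are internal nodes of $T$, so at least $\omega^d/2$ lie at or below leaves of $T$. Their samples are disjoint and the minimum is superadditive. Hence
$$\hat\epsilon(T)\ge\tfrac18\Big(\cos\big(\tfrac{\pi}{2\nu}\big)\sqrt{1-4\delta^2}\Big)^d=\tfrac18e^{-O(\gamma d)}.\qquad\square$$

**Proof of Theorem 4.3:** Put $\Lambda=\ln r$ and $M=\lceil8\gamma^{-2}\ln(8N)\rceil$. Give a node weight $\sqrt{x_\ell y_\ell}$ if it has at least $rM$ examples of each label, and weight zero otherwise.

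At a leaf of positive weight, draw $M$ positive and $(r-1)M$ negative examples without replacement. By Hoeffding's inequality [7], a frequency estimated from $j$ such draws is off by more than $\eta$ with probability at most $2e^{-2j\eta^2}$. A union bound gives a subset $W$ on which, for every $h$, the entries of $a$ are within $\gamma/4$ and the entries of $b$ are within $\epsilon^{\gamma/2}$ of their values on $S_\ell$.

Since $q_W=\epsilon$, some $h$ induces on $W$ a split with $G_\epsilon\ge\gamma$. At most one branch has $b_i<\epsilon^{\gamma/2}a_i$. Let $A$ be its entry of $a$, with $A=0$ if there is no such branch. The other branches give
$$(1-A)\,\Psi\big(\epsilon,(1-\epsilon)\epsilon^{\gamma/2}\big)\le(1-\gamma)I(\epsilon).$$
By (1), the value of $\Psi$ here is at least $(1-\gamma/2-o(1))I(\epsilon)$ as $r\to\infty$. Since $1-\gamma<(1-\gamma/2)^2$, we get $A\ge\gamma/2$ for large $r$.

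Number this branch first. On $S_\ell$ we then have $a_1\ge\gamma/4$ and $b_1\le2\epsilon^{\gamma/2}$. For large $r$ the ratios of child weight to parent weight satisfy $z_1\le e^{-\gamma\Lambda/8}$ and $z_2\le e^{-\gamma/8}$. With $\theta=8\ln\Lambda/(\gamma\Lambda)$ this gives
$$z_1^\theta+z_2^\theta\le\Lambda^{-1}+e^{-(\ln\Lambda)/\Lambda}\le1,\qquad z_1+z_2\le1-\gamma/16.$$
Apply Lemma 5.2 with $\beta=1/\theta-1$ and $\rho=\gamma/16$. The total weight is at most $\epsilon$ after $\lceil(\beta/\rho)\epsilon^{-1/\beta}\rceil=\Lambda^{1+8/\gamma+o(1)}$ expansions. For large $r$ the tree has at most $\Lambda^{9/\gamma}$ leaves. Those of positive weight contribute at most $\epsilon$ to the error. The others contribute at most $\Lambda^{9/\gamma}rM/|S|$, which is also at most $\epsilon$ for large $r$. $\square$

## 7 Proofs of Theorems 4.4 and 4.5

For a binary split with $z_1z_2>0$, put $Z=z_1+z_2$, $v=z_1/Z$ and $\theta=1/(1+\beta(C))$. The definition of $\beta(C)$ can be rewritten as
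$$\ln(1/Z)=\beta(C)H_\theta(v),\tag{4}$$
where $H_\theta(v)=\ln(v^\theta+(1-v)^\theta)/(1-\theta)$ is the Rényi entropy. It is at most $\ln2$ and is nonincreasing in $\theta$.

**Proof of Theorem 4.4:** The flat case was proved in Section 5. For any index, a split with $G_q\ge\gamma$ has $z_1+z_2\le\sqrt{1-\gamma^2}$ by (2). So (4) gives $\beta^*>0$.

If $I$ is not flat, let $\sigma<1$ be the supremum in the definition of flatness. When $\frac12-\delta=2^{-j}$ we have $G_q(Q_\delta)\ge1-2\sigma^j$ for all $q$. Taking $j$ large shows that $\beta^*<\infty$.

For the upper bound, use the weights $\sqrt{x_\ell y_\ell}$, whose sum over the leaves bounds the error. At a leaf of positive weight, apply Lemma 3.1 for every $q$. Only finitely many splits are induced there, so one of them has both $\beta(C)\ge\beta^*$ and $z_1+z_2\le\sqrt{1-\gamma^2}$. Lemma 5.2 gives error $O(s^{-\beta^*})$.

For the lower bound, fix $\beta>\beta^*$ and put $\theta=1/(1+\beta)$. The splits with $\beta(C)\le\beta$ form a sufficient set, and each has $z_1^\theta+z_2^\theta\ge1$. Every tree built from them therefore has $\sum_\ell(A_\ell B_\ell)^{\theta/2}\ge1$. With at most $s$ leaves, Hölder's inequality gives $\sum_\ell\sqrt{A_\ell B_\ell}\ge s^{-\beta}$. By the second inequality in (2), applied to the leaf distributions, the error is at least $\frac14s^{-2\beta}$. Apply Lemma 5.3 and let $\beta$ decrease to $\beta^*$. $\square$

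**Lemma 7.1** *Let $I$ be as in Theorem 4.5 and fix $q$. Along any sequence of binary splits with $0<\beta(C)\to0$, we have $\limsup G_q(C)/\beta(C)\le\kappa(q)\ln2$.*

**Proof:** By (4), $Z\to1$ and
$$\frac{G_q(C)}{\beta(C)}\le H_\theta(v)\frac{G_q(C)}{1-Z},\qquad\text{where }1-Z=\tfrac12\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2.$$
Passing to a subsequence, we may assume that $a_1$, $b_1$ and $v$ have a common limit $v_0$.

Suppose first that $0<v_0<1$, and put $\xi=(a_1-b_1)^2/(8v_0(1-v_0))$. Then $1-Z\sim\xi$. Taylor's theorem and (3) give $G_q(C)=(\kappa(q)+o(1))\xi$, and the claim follows.

Suppose next that $v_0\in\{0,1\}$. Then eventually $H_\theta(v)\le H_{1/2}(v)$, which tends to zero. On all of $[0,1]$, the gap between $I(q')$ and the tangent to $I$ at $q$ is $O((q'-q)^2)$. Since $p_i\ge\min(q,1-q)(a_i+b_i)$, equation (3) gives
$$G_q(C)=O\Big(\sum_i\frac{(a_i-b_i)^2}{a_i+b_i}\Big)=O(1-Z).$$
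So in this case the ratio tends to zero. $\square$

**Proof of Theorem 4.5:** Fix $q$ and $0<c<1/(\kappa(q)\ln2)$. By Lemma 7.1, for small $\gamma$ no split has both $G_q(C)\ge\gamma$ and $\beta(C)\le c\gamma$. Thus $\beta^*\ge c\gamma$. Theorem 4.4 gives $E^-(\gamma)\ge\beta^*$, so $\liminf E^-(\gamma)/\gamma\ge1/(\kappa\ln2)$.

For the reverse inequality we may assume $\kappa>0$. Consider $Q_\delta$ with $\delta$ small. For $q'$ between $q$ and $q_i$, the ratios $q'/q$ and $(1-q')/(1-q)$ are $1+O(\delta)$, uniformly in $q$. By monotonicity and homogeneity of $\Psi$, so is $I(q')/I(q)$. Hence
$$-I''(q')\ge(1-O(\delta))\frac{\kappa I(q)}{4q^2(1-q)^2}.$$
Taylor's theorem and (3) give $G_q(Q_\delta)\ge(1-O(\delta))\,2\kappa\delta^2$ for all $q$. So $\{Q_\delta\}$ is sufficient for some $\delta$ with $2\delta^2=(1+o(1))\gamma/\kappa$. The uniform vector is a $D$-center of $Q_\delta$ for $D=-\frac12\ln(1-4\delta^2)$. Lemmas 5.3 and 5.4 now give
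$$E^+(\gamma)\le\frac D{\ln2}=(1+o(1))\frac{\gamma}{\kappa\ln2}.$$

Finally, write $I(q)=\sqrt{q(1-q)}\,\varphi(L(q))$. Differentiating twice gives
$$\kappa(q)=1-\frac{4\varphi''(L(q))}{\varphi(L(q))}.$$
If $\kappa\ge1$, then $\varphi$ is positive and concave on the whole real line, and is therefore constant. The normalization $I(1/2)=1$ forces $I(q)=2\sqrt{q(1-q)}$, and for this index $\kappa=1$. $\square$

## References

[1] Leo Breiman, Jerome H. Friedman, Richard A. Olshen, and Charles J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[2] Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[3] Chris Drummond and Robert C. Holte. Exploiting the cost (in)sensitivity of decision tree splitting criteria. In *International Conference on Machine Learning*, 2000.

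[4] Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[5] Kohei Hatano. A simpler analysis of the multi-way branching decision tree boosting algorithm. In *Algorithmic Learning Theory*, LNAI 2225, 2001.

[6] Kohei Hatano and Manfred K. Warmuth. Boosting versus covering. In *Advances in Neural Information Processing Systems 16*, pages 1109–1116, 2003.

[7] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] Michael Kearns and Yishay Mansour. On the boosting ability of top-down decision tree learning algorithms. In *ACM Symposium on the Theory of Computing*, pages 459–468, 1996.

[9] Yishay Mansour and David McAllester. Boosting with multi-way branching in decision trees. In *Advances in Neural Information Processing Systems 12*, pages 300–306, 1999.

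[10] Yishay Mansour and David McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 64(1):103–112, 2002.

[11] Rahul Mazumder and Haoyue Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

[12] J. Ross Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[13] Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

[14] Eiji Takimoto and Akira Maruoka. Top-down decision tree learning as information based boosting. *Theoretical Computer Science*, 292(2):447–464, 2003.

[15] David Zimmermann. Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees. arXiv:1904.12465, 2019.
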